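# Glauber dynamics versus the ε-SCA: slow mixing inside the uniqueness region at large degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-SCA is a parallel dynamics for the Ising model in which every spin is resampled with probability $\varepsilon$ at each step. It is known to mix in logarithmic time under Dobrushin's condition, and we ask how far this condition can be relaxed. We fix $\varepsilon\in(0,1)$, take $d$ sufficiently large in terms of $\varepsilon$, and consider ferromagnets with maximum degree at most $d$ and couplings in $[0,1]$. Glauber dynamics with the same update rule mixes rapidly whenever $\omega=(d-1)\tanh(\beta/2)<1$. We prove that the ε-SCA does not. With unit couplings and zero field, its mixing time on random $d$-regular graphs is exponential for some $\omega<1$. On $d$-regular expanders of large girth, the change from logarithmic to exponential mixing occurs at
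$$\omega=1-\frac{2\varepsilon(1-\varepsilon)}{(2-\varepsilon)^2d^2}+O(d^{-9/4}).$$
The order of this shift is optimal up to logarithms: for all the ferromagnets above, with arbitrary external fields, mixing is logarithmic when $\omega\le1-(\log d)^{13}/d^2$.

## 1 Introduction

Hardware for combinatorial optimization often encodes a problem as an Ising model and updates many spins at once. Simultaneous updates change the Markov chain, so guarantees for single-spin algorithms have to be examined again. In this paper we show that one of the basic guarantees, rapid mixing throughout the uniqueness region, can be lost.

Let $G=(V,E)$ be a finite simple graph, let $J$ be a symmetric matrix of couplings supported on $E$, and let $h\in\mathbb R^V$. The Hamiltonian and the cavity fields of $\sigma\in\{-1,+1\}^V$ are
$$H(\sigma)=-\frac12\sum_{x,y}J_{x,y}\sigma_x\sigma_y-\sum_xh_x\sigma_x,\qquad \tilde h_x(\sigma)=\sum_yJ_{x,y}\sigma_y+h_x.$$
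The ε-SCA [1, 2] at inverse temperature $\beta$ is the Markov chain $X(t)$ in which, given $X(t)=\sigma$, the spins $X_x(t+1)$ are independent with means
$$F_x(\sigma)=(1-\varepsilon)\sigma_x+\varepsilon\tanh\big(\tfrac\beta2\tilde h_x(\sigma)\big).\tag{1.1}$$
We write $P$ for its kernel. The mixing time $t_{\rm mix}(\delta)$ is the first time at which the chain is within total variation distance $\delta$ of its own stationary distribution, from every initial state. Fukushima-Kimura, Kamijima, Kawamura and Sakai [1, Theorem 2.2] proved that $t_{\rm mix}(\delta)\le\lceil\log(|V|/\delta)/\log(1/r)\rceil$ whenever
$$r=1-\varepsilon+\varepsilon\max_x\sum_y\tanh\frac{\beta|J_{x,y}|}2<1.\tag{1.2}$$

Let $\mathcal F_d$ be the class of models with maximum degree at most $d$, couplings $0\le J_{x,y}\le1$ and arbitrary fields, and set
$$\omega=(d-1)\tanh(\beta/2).$$
Condition (1.2) covers $\mathcal F_d$ when $\omega<1-1/d$. The single-site counterpart of (1.1) is Glauber dynamics for the Gibbs weight $e^{-\beta H/2}$. Mossel and Sly [3] proved that it mixes in $O(|V|\log|V|)$ steps on $\mathcal F_d$ for every $\omega<1$, that is, up to the uniqueness threshold of the $d$-regular tree. One step of the ε-SCA resamples about $\varepsilon|V|$ spins, so one would expect it to mix in $O(\log|V|)$ steps in the same region.

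We show that this is false for every fixed $\varepsilon\in(0,1)$ and all sufficiently large $d$. The gap $1/d$ left by (1.2) can be reduced to $d^{-2+o(1)}$ and no further. For unit couplings and zero field on regular expanders of large girth, we also find the leading constant.

We are not aware of an earlier result locating this threshold. The ε-SCA is in general not reversible and has no explicit stationary distribution, so arguments based on correlation decay of the Gibbs measure, such as that of [3], do not apply. The recent work [4] concerns low-temperature annealing for the Digital Annealer and for the reversible SCA with pinning parameters. Partially synchronous updates have been studied in one dimension at zero temperature in [5]. Closest in spirit is the work of De Sa, Olukotun and Ré [6] on Gibbs sampling with stale reads. They prove rapid mixing under Dobrushin's condition and exhibit a slowdown in a model with very strong many-body interactions. Our example is the usual ferromagnet at high temperature.

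The proofs use several known ideas: Dobrushin's influence matrix and the concentration bounds it yields, path coupling [7], and the use of a burn-in period to replace worst-case configurations by typical ones [8]. Proposition 2.6 below is a rigorous correction to mean-field theory, in the spirit of the dynamical TAP expansions of the physics literature [9].

## 2 Mathematical results

Throughout this section $\varepsilon\in(0,1)$ is fixed, $d\ge d_0(\varepsilon)$ is sufficiently large, and
$$\kappa=\frac{2\varepsilon(1-\varepsilon)}{(2-\varepsilon)^2}\in\big(0,\tfrac14\big].$$
In particular, we take $d$ so large that $\kappa d^{-2}>d^{-9/4}$. The *standard ferromagnet* on a graph has $J_{x,y}=1$ on every edge and $h=0$.

**Theorem 2.1 (Slow mixing).** *Suppose that*
$$1-\kappa d^{-2}+d^{-9/4}\le\omega\le1.$$
*There are $R,n_0,c>0$, depending only on $\varepsilon,d,\beta$, with the following property. Let $G$ be a $d$-regular graph on $n\ge n_0$ vertices whose second largest adjacency eigenvalue is at most $d/2$. Assume that the ball of radius $R$ is a tree around all but at most $d^{-8}n$ vertices. Then the ε-SCA for the standard ferromagnet on $G$ has $t_{\rm mix}(1/4)\ge e^{cn}$.*

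A uniformly random $d$-regular graph satisfies these hypotheses with probability tending to one. Indeed, its nontrivial eigenvalues have modulus at most $2\sqrt{d-1}+1$ with probability tending to one [10], and its expected number of cycles of any fixed length is bounded [11]. Its girth exceeds any given constant with probability bounded away from zero [11]. Hence there are arbitrarily large graphs that meet the graph hypotheses of both Theorem 2.1 and the next theorem.

**Theorem 2.2 (Mixing time at large girth).** *Suppose that $\omega\le1-\kappa d^{-2}-d^{-9/4}$. There is $T=T(\varepsilon,d,\beta)$ such that the ε-SCA for the standard ferromagnet on any $d$-regular graph of girth at least $4T+4$ satisfies*
$$t_{\rm mix}(\delta)\le T\lceil\log_2(|V|/\delta)\rceil.$$

**Theorem 2.3 (Mixing time for general ferromagnets).** *If $\omega\le1-(\log d)^{13}d^{-2}$, then the ε-SCA for any model in $\mathcal F_d$ satisfies*
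$$t_{\rm mix}(\delta)\le\big\lceil2d^2\log(2d|V|/\delta)\big\rceil.$$

Let $\omega_*(\varepsilon,d)$ be the supremum of the numbers $\omega_0$ such that, for each $\omega<\omega_0$, we have $t_{\rm mix}(1/4)=O(\log|V|)$ uniformly over $\mathcal F_d$. Theorems 2.1 and 2.3 give the following.

**Corollary 2.4 (Worst-case threshold).** *For $\varepsilon\in(0,1)$ and $d\ge d_0(\varepsilon)$,*
$$0<\frac{\kappa-d^{-1/4}}{d^2}\le1-\omega_*(\varepsilon,d)\le\frac{(\log d)^{13}}{d^2}.$$

### 2.1 Preliminaries

Put $\theta=\beta/2$ and $L=\log d$. The positive constants $C,c_0$ and those implicit in $O(\cdot)$ depend only on $\varepsilon$ and may change from line to line. The notation $\tilde O(\cdot)$ allows an additional fixed power of $L$. An event is *negligible* if its probability is at most $Ce^{-c_0L^2}$.

We may assume that $\theta d\ge1$. In Theorem 2.1 this is automatic. In Theorem 2.2 the case $\theta d<1$ is covered by (1.2). In Theorem 2.3, if $\theta d<1$, we replace $(\theta,J,h)$ by $(1/d,\theta dJ,\theta dh)$, which preserves both the chain and the hypotheses. Since $\omega\le1$, expanding $\theta=\operatorname{artanh}(\omega/(d-1))$ gives
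$$1-\omega=O(1/d),\qquad\theta d=\omega\Big(1+\frac1d+\frac4{3d^2}\Big)+O(d^{-3})\in\Big[1,1+\frac2d\Big].\tag{2.1}$$

We identify a function $f$ of finitely many spins with its multilinear extension. Thus $f(m)$ is the mean of $f$ under independent spins with means $m$, and $Pf(\sigma)=f(F(\sigma))$ for each configuration $\sigma$. Let $\sigma^{v,\pm}$ be $\sigma$ with the spin at $v$ set to $\pm1$, and write
$$\partial_vf(\sigma)=\tfrac12\big(f(\sigma^{v,+})-f(\sigma^{v,-})\big),\qquad\ell(f)_v=\max_\sigma|\partial_vf(\sigma)|.$$
We have $\partial_xF_x=1-\varepsilon$. For $v\ne x$, with $U$ uniform on $[-1,1]$,
$$\partial_vF_x=\varepsilon\theta J_{v,x}(1-Y_{v,x}),\qquad Y_{v,x}(\sigma)=\mathbf E_U\tanh^2\!\Big(\theta\big(\tilde h_x(\sigma)+J_{v,x}(U-\sigma_v)\big)\Big).\tag{2.2}$$
So $0\le\partial_vF_x\le D(v,x)$, where $D=(1-\varepsilon)I+\varepsilon\theta J$ is symmetric with row sums at most $1+2/d$.

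Fix an ordering of the vertices. Let $F^{v,x}_z(\sigma)$ equal $F_z(\sigma^{v,+})$ for $z<x$ and $F_z(\sigma^{v,-})$ for $z\ge x$. Changing one coordinate at a time yields the exact chain rule
$$\partial_vPf(\sigma)=\sum_x\partial_vF_x(\sigma)\,(\partial_xf)\big(F^{v,x}(\sigma)\big).\tag{2.3}$$
For a sequence of vertices $\gamma=(\gamma_0,\dots,\gamma_t)$, let $\mathbf E^\gamma$ refer to the chain started at $\sigma$ whose step from time $s$ to time $s+1$ uses $F^{\gamma_s,\gamma_{s+1}}$ in place of $F$. Iterating (2.3), and writing $\sigma_x$ also for the coordinate function, we obtain
$$(\partial_vP^t\sigma_x)(\sigma)=\sum_{\gamma:\,\gamma_0=v,\ \gamma_t=x}\mathbf E^\gamma\prod_{s<t}\partial_{\gamma_s}F_{\gamma_{s+1}}(X(s)).\tag{2.4}$$

Call a chain *admissible* if it has a deterministic initial state and each step uses a prescribed map among $F$ and the $F^{v,x}$. These maps are increasing. Such a chain can therefore be realized as an increasing function of its initial state and of independent uniform variables. Using the same variables for all initial states gives the *monotone coupling*.

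Set $N_t(\sigma,v)=\sum_x(\partial_vP^t\sigma_x)(\sigma)$. By (2.3), $N_t=Q^t1$ for the positive linear operator
$$Qf(\sigma,v)=\sum_x\partial_vF_x(\sigma)\,f(F^{v,x}(\sigma),x).$$
In particular, $\|N_{s+t}\|_\infty\le\|N_s\|_\infty\|N_t\|_\infty$. In the monotone coupling, $N_t(\sigma,v)$ is the expected number of disagreements at time $t$ between the chains started at $\sigma^{v,\pm}$. Joining the all-minus and all-plus states by $|V|$ flips shows that the stationary distribution $\pi$ satisfies
$$\max_\sigma\|P^t(\sigma,\cdot)-\pi\|_{\rm TV}\le|V|\,\|N_t\|_\infty.\tag{2.5}$$

**Lemma 2.5 (Concentration and comparison).**

*(a) For an admissible chain, let $Z=\sum_{s\le t}f_s(X(s))$ and $a_s=\sum_{j=s}^tD^{j-s}\ell(f_j)$. For all real $q$,*
$$\log\mathbf Ee^{q(Z-\mathbf EZ)}\le\frac{q^2}2\sum_{s=1}^t\|a_s\|_2^2.$$

*(b) We have $\ |\mathbf E^\gamma f(X(t))-P^tf(\sigma)|\le2\sum_{s<t}\big(D^{t-s}\ell(f)\big)(\gamma_s)$.*

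*Proof.* Each admissible one-step kernel $P'$ satisfies $\ell(P'f)\le D\ell(f)$ entrywise. Hence changing the spin $X_z(s)$ changes the conditional expectation of $Z$, given the history up to time $s$, by at most $2a_s(z)$. The spins at time $s$ are conditionally independent, so (a) follows from the bounded differences inequality, applied at each time.

For (b), replace the kernels one at a time. Since $|F^{v,x}_z-F_z|\le2D(v,z)$, the replacement at time $s$ costs at most $2\sum_zD(\gamma_s,z)\,\ell(P^{t-s-1}f)_z$. ∎

### 2.2 The ε-SCA on the regular tree

Consider the standard ferromagnet on the infinite $d$-regular tree, with adjacency matrix $A$. All quantities below depend on finitely many spins. Write
$$S_x=\sum_{y\sim x}\sigma_y,\qquad g_x=\tanh(\theta S_x),\qquad S_x(t)=S_x(X(t)),\qquad m_x(t)=\mathbf EX_x(t).$$
The initial configuration is arbitrary unless specified.

For fixed $y$, the function $\psi(z)=(4\theta)^{\operatorname{dist}(y,z)}$ satisfies $\theta A\psi\le(\frac14+4\theta^2d)\psi\le\frac12\psi$. With $\lambda=1-\varepsilon/2$, iteration and the Schur test give
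$$D^j(y,z)\le\lambda^j(4\theta)^{\operatorname{dist}(y,z)},\qquad\|\theta A\|_{2\to2}\le\tfrac12,\qquad\|D\|_{2\to2}\le\lambda.\tag{2.6}$$

Let $\mu_t$ be the value of $m_x(t)$ for the all-plus initial state. By monotonicity and spin-flip symmetry, $\mu_t$ decreases to a limit $\mu_\infty\ge0$, and $|m_x(t)|\le\mu_t$ for every initial state. Moreover, any two copies in the monotone coupling disagree at $(x,t)$ with probability at most $\mu_t$.

Apply $0\le\tanh\zeta-\tanh\zeta'\le2\tanh\frac{\zeta-\zeta'}2$, valid for $\zeta\ge\zeta'$, to the all-plus and all-minus copies. Jensen's inequality then gives
$$(1-\varepsilon)\mu_t\le\mu_{t+1}\le(1-\varepsilon)\mu_t+\varepsilon\tanh(\theta d\mu_t).$$
Thus $\operatorname{artanh}\mu_\infty\le(1+2/d)\mu_\infty$, which forces $\mu_\infty^2\le6/d$. Let $t_0$ be the first time with $\mu_t\le3d^{-1/2}$. Then $\mu_{t_0}\ge3(1-\varepsilon)d^{-1/2}$.

For $t\ge t_0$ we have $|\mathbf ES_x(t)|\le3\sqrt d$. Lemma 2.5(a) and (2.6) therefore imply
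$$\mathbf E\exp\big(c_0S_x(t)^2/d\big)\le C\qquad(t\ge t_0).\tag{2.7}$$
In particular, the event $|S_x(t)|>L\sqrt d$ is negligible. Using $|\tanh\zeta-\zeta|\le|\zeta|^3/3$ and $\theta d\ge1$, we also get
$$0\le\mu_t-\mu_{t+1}\le Cd^{-3/2}\qquad(t\ge t_0).\tag{2.8}$$

For distinct neighbors $a_1,\dots,a_k$ of $x$, and independent $U_i$ uniform on $[-1,1]$,
$$\partial_{a_1\cdots a_k}g_x=\theta^k\,\mathbf E_U\tanh^{(k)}\Big(\theta\Big(S_x+\sum_{i\le k}(U_i-\sigma_{a_i})\Big)\Big).\tag{2.9}$$
This is $O(\theta^k)$ for $k\le5$. Let $g^{(k)}$ be the value of its multilinear extension at $0$. From $\tanh'\zeta=1-\zeta^2+\frac23\zeta^4+O(\zeta^6)$ and $\tanh'''\zeta=-2+O(\zeta^2)$ we find
$$g^{(1)}=\theta\Big(1-\theta^2\big(d-\tfrac23\big)+2d^{-2}+O(d^{-3})\Big),\qquad g^{(3)}=-2\theta^3\big(1+O(1/d)\big).$$
Define
$$\rho=d\big(g^{(1)}-(1-\kappa)\theta^3\big).$$
By (2.1), $\theta^2d=\frac1d-\frac{2(1-\omega)}d+\frac2{d^2}+O(d^{-3})$. Hence
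$$\rho=\omega\Big(1+\frac1d+\frac4{3d^2}\Big)\Big(1-\frac1d-\frac1{3d^2}+\frac{2(1-\omega)}d+\frac\kappa{d^2}\Big)+O(d^{-3}),$$
that is,
$$\rho-1=\frac\kappa{d^2}-(1-\omega)\Big(1-\frac2d\Big)+O(d^{-3}).\tag{2.10}$$

The next result identifies $\rho$ as the factor by which an update amplifies a small magnetization. Put $k_0=\lceil L^2\rceil$ and $t_1=t_0+k_0+1$.

**Proposition 2.6 (Local expansion).** *Let $t\ge t_1$, $\mu=\mu_t$, $u=\mathbf ES_x(t)/d$ and $v\sim x$. For every initial configuration,*
$$\mathbf Eg_x(X(t))=\rho u-\frac{u^3}3+O(\mu^3/d)+\tilde O\big(d^{-5/2}\mu+d^{-7/2}\big),\tag{2.11}$$
$$\mathbf E\,\partial_vg_x(X(t))\le\rho/d+O(\mu^2/d^2)+\tilde O(d^{-7/2}).\tag{2.12}$$

*Proof.* Let $f$ be $g_x$ or $\partial_vg_x$. Both are functions of the spins in the set $B$ of neighbors of $x$. The symbol $\sum^*$ denotes a sum over ordered tuples of distinct elements of $B$.

*Step 1: a martingale expansion.* Reveal the spins $X_z(s)$ with $1\le s\le t$ and $\operatorname{dist}(z,x)\le t-s+1$ one at a time, in order of increasing $s$. For $a\in B$, let $M_a$ be the conditional expectation of $X_a(t)$ given the spins revealed so far. The vector $M$ starts at $m=(m_a(t))_{a\in B}$ and ends at $(X_a(t))_{a\in B}$.

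Consider the moment just before $X_z(s)$ is revealed, and put $j=t-s$. Write $F_z$ for $F_z(X(s-1))$ and let $\xi=X_z(s)-F_z$. By multilinearity, $M_a$ increases by $\alpha_a\xi$, where
$$\alpha_a=\mathbf E\big[(\partial_zP^j\sigma_a)(X(s))\,\big|\,\text{revealed spins}\big],\qquad0\le\alpha_a\le\bar\alpha_a:=D^j(a,z).$$

For $k=2,3,4$, let $e_k(z,j)=\sum^*\bar\alpha_{a_1}\cdots\bar\alpha_{a_k}$. By (2.6), $e_k(x,j)\le C\lambda^j$. If $\operatorname{dist}(z,x)=i\ge1$, one element of $B$ is at distance $i-1$ from $z$ and the others are at distance $i+1$. Hence $e_k(z,j)\le C\lambda^j(4\theta)^{ki-1}$. There are at most $d^i$ such vertices $z$, and summing gives three facts:

- $\sum_{z,j}e_k(z,j)=O(1)$ for $k=2,3,4$.
- For $k=2$, the terms with $z\notin B\cup\{x\}$ or $j>k_0$ contribute $O(1/d)$.
- For $k=3$, the terms with $z\ne x$ or $j>k_0$ contribute $O(1/d)$.

For $k=2,3$ we call the remaining pairs $(z,j)$ *principal*.

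Apply Taylor's formula to each increment of $f(M)$. The linear terms have mean zero. The fourth-order remainders sum to $O(d^{-4})$, by (2.9) and the first fact. Therefore
$$\mathbf Ef(X(t))=f(m)+\sum_{z,j}\mathbf E\Big[\frac{1-F_z^2}2{\sum}^*\alpha_a\alpha_b\,\partial_{ab}f(M)+\frac{\xi^3}6{\sum}^*\alpha_a\alpha_b\alpha_c\,\partial_{abc}f(M)\Big]+O(d^{-4}).\tag{2.13}$$

The sum $\hat S=\sum_{a\in B}M_a$ is a conditional expectation of $S_x(t)$, so it also satisfies (2.7). Expanding (2.9) gives
$$\begin{aligned}\partial_{ab}g_x(M)&=-2\theta^3(\hat S-M_a-M_b)+O\big(\theta^5(|\hat S|^3+d^{3/2})\big),\\ \partial_{abc}g_x(M)&=-2\theta^3+O\big(\theta^5(\hat S^2+d)\big).\end{aligned}\tag{2.14}$$
For either choice of $f$, it follows that $\partial_{ab}f(M)=\tilde O(d^{-5/2})$ outside a negligible event. Also $\partial_{abc}f=O(d^{-3})$ everywhere. So the non-principal terms of (2.13) contribute $\tilde O(d^{-7/2})$.

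*Step 2: replacing $\alpha$ by $\bar\alpha$.* Let $j\le k_0$, so that $s-1\ge t_0$. Expand $(\partial_zP^j\sigma_a)(X(s))$ by (2.4). By (2.2), each factor in which $\gamma$ rests equals the corresponding entry of $D$. A factor in which $\gamma$ moves to $y$ falls short of that entry by a fraction at most $\theta^2(|S_y|+2)^2$.

The chain that makes $s$ ordinary steps and then follows $\mathbf E^\gamma$ is admissible. By Lemma 2.5(b), the mean of $S_y$ in this chain differs from its ordinary mean by $O(k_0)$. By Lemma 2.5(a), its variance is $O(d)$. Each fractional loss thus has mean $O(1/d)$. Summing over the factors and the paths gives
$$\mathbf E(\bar\alpha_a-\alpha_a)\le Ck_0\bar\alpha_a/d.$$
With the derivative bounds of Step 1, replacing $\alpha$ by $\bar\alpha$ in all principal terms costs $\tilde O(d^{-7/2})$.

*Step 3: the cubic terms.* For $f=\partial_vg_x$ these are $O(d^{-4})$ by (2.9). For $f=g_x$, replacing $\partial_{abc}g_x(M)$ by $-2\theta^3$ costs $O(d^{-4})$. With all functions evaluated at $X(s-1)$,
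$$1-F_z^2=\varepsilon(2-\varepsilon)-2\varepsilon(1-\varepsilon)\sigma_zg_z-\varepsilon^2g_z^2.\tag{2.15}$$
Hence, for $z=x$,
$$\mathbf E\xi^3=-2\mathbf E[F_x(1-F_x^2)]=-2\varepsilon(2-\varepsilon)m_x(s)+O(\mathbf E|g_x|)=O(d^{-1/2}).$$
So the cubic terms contribute $\tilde O(d^{-7/2})$ in total.

*Step 4: the total weight of the quadratic terms.* Put $\eta=\varepsilon/(2-\varepsilon)$, so that $\kappa=\eta(1-\eta)$. Factoring $I-D^2=(I-D)(I+D)$ gives
$$\varepsilon(2-\varepsilon)\sum_{j\ge0}D^{2j}=(I-\theta A)^{-1}(I+\eta\theta A)^{-1}=\sum_{k\ge0}\Big(\sum_{i=0}^k(-\eta)^i\Big)(\theta A)^k.$$
The coefficients in parentheses lie in $[0,1]$, and the one for $k=2$ is $1-\kappa$. For distinct $a,b\in B$, we have $A^2(a,b)=1$, and $A^k(a,b)=0$ if $k=0$ or $k$ is odd. For even $k\ge4$, a walk from $a$ to $b$ makes $k/2-1$ steps away from $b$, so $A^k(a,b)\le2^kd^{k/2-1}$. Since $\sum_zD^j(a,z)D^j(b,z)=D^{2j}(a,b)$, we obtain
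$$\varepsilon(2-\varepsilon)\sum_{(z,j)\ \text{principal}}{\sum}^*\bar\alpha_a\bar\alpha_b=1-\kappa+O(1/d).\tag{2.16}$$
The same holds if $a,b$ are restricted to $B\setminus\{v\}$.

*Step 5: evaluating the quadratic terms.* Take first $f=\partial_vg_x$. The derivative $\partial_{ab}f$ vanishes if $v\in\{a,b\}$. Otherwise (2.14) and (2.15) give
$$\mathbf E[(1-F_z^2)\partial_{ab}f(M)]=-2\theta^3\varepsilon(2-\varepsilon)+O(d^{-7/2}).$$
By (2.16), the quadratic terms sum to $-(1-\kappa)\theta^3+\tilde O(d^{-7/2})$.

For $f=g_x$, the same formulas and $\mathbf EM_a=O(d^{-1/2})$ give
$$\mathbf E[(1-F_z^2)\partial_{ab}g_x(M)]=-2\theta^3\varepsilon(2-\varepsilon)\,du+4\theta^3\varepsilon(1-\varepsilon)\,\mathbf E\,\Xi(X)+O(d^{-7/2}),$$
where $\Xi(X)=X_z(s-1)\,g_z(X(s-1))\,S_x(t)$.

Let $X'$ be the copy in the monotone coupling that starts from $-X(0)$. It has the law of $-X$, and $\Xi$ is odd, so $2\mathbf E\,\Xi(X)=\mathbf E[\Xi(X)-\Xi(X')]$. Outside a negligible event, the three factors of $\Xi$ are bounded in both copies by $1$, $\theta L\sqrt d$ and $L\sqrt d$. Their expected absolute differences between the copies are at most $2\mu_{s-1}$, $2\theta d\mu_{s-1}$ and $2d\mu_{s-1}$. Hence $\mathbf E\,\Xi(X)=\tilde O(\sqrt d\,\mu_{s-1}+d^{-1})$.

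By (2.8), $\mu_{s-1}\le\mu+\tilde O(d^{-3/2})$. So the quadratic terms for $g_x$ sum to
$$-(1-\kappa)\theta^3du+\tilde O(d^{-5/2}\mu+d^{-7/2}).$$

*Step 6: the term $f(m)$.* Recall that $|m_a|\le\mu$ and $\mu^2\le9/d$. Since $g_x$ is odd, Taylor's formula at $0$ gives
$$g_x(m)=g^{(1)}du+\frac{g^{(3)}}6{\sum}^*m_am_bm_c+O(\mu^5)=g^{(1)}du-\frac{u^3}3+O(\mu^3/d).$$
Since $\partial_vg_x$ is even and $g^{(3)}<0$,
$$\partial_vg_x(m)=g^{(1)}+\frac{g^{(3)}}2\Big[\Big(\sum_{a\ne v}m_a\Big)^2-\sum_{a\ne v}m_a^2\Big]+O(\theta\mu^4)\le g^{(1)}+O(\mu^2/d^2).$$
Substituting into (2.13) proves (2.11) and (2.12). ∎

**Lemma 2.7 (Magnetization).** *We have $\mu_\infty<1/d$. Under the hypothesis on $\omega$ in Theorem 2.1, the number $m_*=\sqrt{\rho-1}$ lies in $[\frac12d^{-9/8},1/d]$, and $\mu_\infty\ge1.1\,m_*$.*

*Proof.* For the all-plus initial state and $t\ge t_1$, (2.11) reads
$$\frac{\mu_{t+1}-\mu_t}\varepsilon=(\rho-1)\mu_t-\frac{\mu_t^3}3+O(\mu_t^3/d)+\tilde O(d^{-5/2}\mu_t+d^{-7/2}).\tag{2.17}$$
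Suppose that $\mu_\infty\ge1/d$. Let $t\to\infty$ and divide by $\mu_\infty$. By (2.10), we get $\mu_\infty^2\le(3\kappa+o(1))d^{-2}$, which contradicts $\kappa\le1/4$.

The bounds on $m_*$ follow from (2.10). By (2.8) and the lower bound on $\mu_{t_0}$, we have $\mu_{t_1}>1.1\,m_*$. Suppose there is a first $t>t_1$ with $\mu_t<1.1\,m_*$. By (2.8), $\mu_t\ge m_*$. The right side of (2.17) is then at least $m_*^3/2-\tilde O(d^{-7/2})$, which is positive because $m_*^3\ge d^{-27/8}/8$. This contradicts the monotonicity of $\mu_t$. ∎

Fix $t_2\ge t_1$ with $\mu_{t_2}\le1/d$. For $t\ge t_2$, all error terms in (2.11) and (2.12) are $\tilde O(d^{-7/2})$.

### 2.3 Proof of Theorem 2.1

Let $T=t_2+k_0$ and $R=T+2$. Call a vertex *good* if its ball of radius $R$ is a tree. Information travels at most one edge per step. So the estimates of Section 2.2 apply at every good vertex for $t\le T$, whatever the initial state.

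Let $K=J/d$ and $u(t)=Km(t)$, and use the norm $\|f\|^2=n^{-1}\sum_xf_x^2$. For $t_2\le t\le T$, (2.11) gives
$$m(t+1)=\big((1-\varepsilon)I+\varepsilon\rho K\big)m(t)-\frac\varepsilon3u(t)^3+\mathcal E(t),\qquad\|\mathcal E(t)\|=\tilde O(d^{-7/2}).\tag{2.18}$$
Here the cube is taken coordinatewise, and the vertices that are not good contribute $O(d^{-4})$ to the norm. At good vertices, $|m_x(t)|$ and $|u_x(t)|$ are at most $1/d$. In particular, $\|u(t)^3\|=O(d^{-3})$.

On the orthogonal complement of the constants, the matrix in (2.18) has its spectrum in
$$[1-\varepsilon-\varepsilon\rho,\ 1-\varepsilon+\varepsilon\rho/2]\subset[-1+c_0,\,1-c_0].$$
Write $\bar m(t)$ for the average of $m(t)$. Iterating (2.18) for $k_0$ steps yields $\|m(T)-\bar m(T)\|=O(d^{-3})$. The same bound holds for $\|u(T)-\bar m(T)\|$, so the average of $u(T)^3$ is $\bar m(T)^3+O(d^{-5})$. Averaging (2.18) at time $T$, we find
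$$\bar m(T+1)=\Psi(\bar m(T))+\tilde O(d^{-7/2}),\qquad\Psi(\zeta)=\zeta+\varepsilon\Big(m_*^2\zeta-\frac{\zeta^3}3\Big).$$

Let $\bar X(t)=n^{-1}\sum_xX_x(t)$. By Lemma 2.5(a), there is $c_1=c_1(\varepsilon,d,\beta)>0$ such that
$$\mathbf P\big(|\bar X(t)-\bar m(t)|>d^{-4}\big)\le2e^{-c_1n}\qquad(t=T,\,T+1).$$
The function $\Psi$ is increasing and 2-Lipschitz on $[-1,1]$. Moreover, $\Psi(m_*)-m_*=\frac{2\varepsilon}3m_*^3\ge c_0d^{-27/8}$, which exceeds all the errors above. Consequently
$$\mathbf P\big(\bar X(t)\ge m_*,\ \bar X(t+1)<m_*\big)\le4e^{-c_1n}\tag{2.19}$$
for $t=T$ and every initial state. Conditioning on $X(t-T)$ extends (2.19) to all $t\ge T$.

Now start from the all-plus state. Lemma 2.7 gives $\bar m(T)\ge1.1\,m_*-2d^{-8}$, so $\mathbf P(\bar X(T)<m_*)\le2e^{-c_1n}$. By (2.19) and a union bound,
$$\mathbf P(\bar X(t)\le0)\le4te^{-c_1n}\qquad(t\ge T).$$
The stationary distribution is unique and hence invariant under a global spin flip. It therefore gives positive magnetization probability at most $1/2$. For large $n$, the distance to stationarity at time $\lceil e^{c_1n/2}\rceil$ thus exceeds $1/4$. ∎

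### 2.4 Proof of Theorem 2.2

The quantity $N_T(\sigma,v)$ depends only on the ball of radius $2T$ around $v$. By (2.5) and submultiplicativity, it suffices to find $T$ with $\|N_T\|_\infty\le1/2$ on the tree.

For $v\sim x$ we have $\partial_vg_x=\varphi(S_x-\sigma_v)$, where
$$\varphi(\zeta)=\frac{\sinh2\theta}{\cosh2\theta\zeta+\cosh2\theta}.$$
This function is even and decreases in $|\zeta|$, and $|\varphi'(\zeta)|\le C\theta^3(|\zeta|+1)$. Define
$$w_{v,x}=\varphi\big(\min\{|S_x-\sigma_v|,L\sqrt d\}\big)\ge\partial_vg_x,\qquad W_v=1-\varepsilon+\varepsilon\sum_{x\sim v}w_{v,x}.$$
Then $d\,w_{v,x}=1+\tilde O(1/d)$ for every configuration. The vector $\ell(W_v)$ is supported on the vertices at distance two from $v$, and its entries are $\tilde O(d^{-5/2})$. For the ordinary chain, (2.7) and (2.12) give
$$\mathbf EW_v(X(s))\le1+\varepsilon(\rho-1)+\tilde O(d^{-5/2})\qquad(s\ge t_2).\tag{2.20}$$

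Let $\gamma$ be the random walk from $v$ that rests with probability $1-\varepsilon$ and otherwise moves to a uniformly chosen neighbor. Given $\gamma$, let $X$ follow $\mathbf E^\gamma$, and write $\mathbb E$ for the joint expectation. Put $W_s=W_{\gamma_s}(X(s))$. Put $\Lambda_s=1/W_s$ if $\gamma_{s+1}=\gamma_s$, and $\Lambda_s=d\,w_{\gamma_s,\gamma_{s+1}}(X(s))/W_s$ otherwise. By (2.4) and Hölder's inequality with $q=\sqrt d$ and $p=q/(q-1)$,
$$N_t(\sigma,v)\le\mathbb E\prod_{s<t}\Lambda_sW_s\le\Big(\mathbb E\prod_{s<t}\Lambda_s^p\Big)^{1/p}\Big(\mathbb E\,e^{q\sum_{s<t}(W_s-1)}\Big)^{1/q}.\tag{2.21}$$

Given the walk and the spins up to time $s$, the variable $\Lambda_s=1+\tilde O(1/d)$ has mean one. Its conditional $p$th moment is therefore at most $1+(p-1)\tilde O(d^{-2})$. So the first factor in (2.21) is at most $\exp(t\,\tilde O(d^{-5/2}))$.

For the second factor, fix $\gamma$. For any vertices $v',z$,
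$$\sum_{y:\,\operatorname{dist}(y,v')=2}(4\theta)^{\operatorname{dist}(y,z)}\le1+4\theta d+(4\theta d)^2\le C.$$
Hence (2.6) gives
$$\|D^j\ell(W_{v'})\|_\infty\le\lambda^j\tilde O(d^{-5/2}),\qquad\|D^j\ell(W_{v'})\|_2\le\lambda^j\tilde O(d^{-3/2}).$$
By the first bound and Lemma 2.5(b), the estimate (2.20) also holds for $\mathbf E^\gamma W_s$. By the second bound and Lemma 2.5(a),
$$\frac1q\log\mathbf E^\gamma e^{q\sum_{s<t}(W_s-1)}\le\sum_{s<t}(\mathbf E^\gamma W_s-1)+qt\,\tilde O(d^{-3}).$$
These bounds are uniform in $\gamma$ and $\sigma$. Using $W_s\le2$ for $s<t_2$, we conclude that
$$\log\|N_t\|_\infty\le Ct_2+t\big(\varepsilon(\rho-1)+\tilde O(d^{-5/2})\big).$$
By (2.10) and the hypothesis, $\rho-1\le-\frac12d^{-9/4}$. The right side thus tends to $-\infty$ as $t\to\infty$. ∎

### 2.5 Proof of Theorem 2.3

We return to an arbitrary model in $\mathcal F_d$. By (2.2), a disagreement that moves to $x$ is damped by the fluctuations of the cavity field at $x$. These fluctuations can be small only if $x$ has weak couplings or magnetized neighbors. We show that in either case the disagreement has already been damped at earlier times, on average.

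*Step 1: a random walk representation.* Add a cemetery vertex $\dagger$, and define a stochastic matrix $K$ by
$$K(v,x)=\frac{J_{v,x}}d,\qquad K(v,\dagger)=1-\sum_{x\in V}\frac{J_{v,x}}d,\qquad K(\dagger,\dagger)=1.$$
Set $Y_{\cdot,\dagger}=1$. Fix $(\sigma,v)$ and let $T=\lceil L^3\rceil$.

Let $\gamma$ start at $v$. At each step it makes a $K$-move with probability $\varepsilon$ and rests otherwise. Its law at time $s$ is $p_s=\delta_v((1-\varepsilon)I+\varepsilon K)^s$. Given $\gamma$, let $X$ follow $\mathbf E^\gamma$, using the ordinary map $F$ whenever $\gamma_{s+1}=\dagger$. We again write $\mathbb E$ for the joint expectation.

Let $\iota_s$ be the indicator of a $K$-move at step $s$, and put $Y_s=\iota_sY_{\gamma_s,\gamma_{s+1}}(X(s))$. By (2.2) and (2.4),
$$N_t(\sigma,v)=\mathbb E\,\Pi_t,\qquad\Pi_t=\prod_{s<t}(\theta d)^{\iota_s}(1-Y_s).$$
Define $\Delta=1-\mathbb E\prod_{s<T}(1-Y_s)$. By (2.1),
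$$N_T\le1-\Delta+CT/d,\qquad\mathbb E|\Pi_T-1|\le\Delta+CT/d,\qquad\mathbb EY_s\le\Delta\quad(s<T).\tag{2.22}$$

Let $y_0=25L^6/d$ and
$$\hat Y=\sum_xK(\gamma_T,x)\min\{Y_{\gamma_T,x}(X(T)),y_0\},$$
where the sum includes $\dagger$. Since $\theta d\ge1$, averaging over the last step of the walk and using (2.22) gives
$$N_{T+1}-N_T\le\varepsilon\,\mathbb E\big[\Pi_T(\theta d-1-\hat Y)\big]\le\varepsilon(\theta d-1-\mathbb E\hat Y)+\frac{CL^6}d\Big(\Delta+\frac Td\Big).\tag{2.23}$$

*Step 2: fluctuations of the cavity field.* Fix $\gamma$ with $\gamma_T=z\in V$, and let $x\sim z$. Put
$$\hat h=\tilde h_x(X(T))+J_{z,x}(U-X_z(T)),\qquad m^\gamma_y=\mathbf E^\gamma X_y(T).$$
Expectations of $\hat h$ below include the average over $U$. The spins are increasing functions of independent variables, so their covariances are nonnegative by Harris's inequality. Using $2J_{x,y}-1\le J_{x,y}^2\le J_{x,y}$ for each of the at most $d$ neighbors of $x$, we get
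$$\operatorname{Var}\hat h\ge\sum_{y\ne z}J_{x,y}^2\big(1-(m^\gamma_y)^2\big)\ge d\Big(1-2K(x,\dagger)-\sum_{y\in V}K(x,y)(m^\gamma_y)^2\Big)-1.$$
We claim that
$$\mathbf E^\gamma\min\{Y_{z,x}(X(T)),y_0\}\ge\frac1d\Big(1-2K(x,\dagger)-\sum_{y\in V}K(x,y)(m^\gamma_y)^2\Big)-\frac{CL^{12}}{d^2}.\tag{2.24}$$
Lemma 2.5(a) applies to $\hat h-J_{z,x}U$ with $\sum_s\|a_s\|_2^2\le2Td$. So, outside a negligible event, $\theta|\hat h-\mathbf E^\gamma\hat h|\le2L^3d^{-1/2}$ for all values of $U$. There are two cases.

- If $\theta|\mathbf E^\gamma\hat h|\ge3L^3d^{-1/2}$, then $Y_{z,x}\ge2/d$ outside that event, and (2.24) follows.
- Otherwise, $\theta|\hat h|\le5L^3d^{-1/2}$ outside that event, so that $Y_{z,x}\le y_0$ there, and $\theta|\hat h|\le C$ always. Since $\tanh^2\zeta\ge\zeta^2-\zeta^4$, the left side of (2.24) is at least $\theta^2\operatorname{Var}\hat h-CL^{12}d^{-2}$. The variance bound and $\theta\ge1/d$ give (2.24).

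*Step 3: bounding the loss by $\Delta$.* For the ordinary chain started at $\sigma$, put $\Phi_s(y)=\mathbf E\tanh^2(\theta\tilde h_y(X(s)))$, and let $\Phi_s(\dagger)=1$. Lemma 2.5(b) and $K(x,y)\le1/d$ give
$$\sum_{y\in V}K(x,y)\,|m_y^\gamma-m_y(T)|\le CT/d.$$
Let $j_0=\lceil L/\varepsilon\rceil$, so that $(1-\varepsilon)^{j_0}\le1/d$. Iterating (1.1) and applying Jensen's inequality,
$$m_y(T)^2\le\sum_{j=1}^{j_0}\varepsilon(1-\varepsilon)^{j-1}\Phi_{T-j}(y)+\frac1d.$$
Insert these bounds in (2.24) and average over $\gamma$ and $x$. For $x=\dagger$ the truncated value is $y_0\ge1/d$. We obtain
$$\mathbb E\hat Y\ge\frac1d\Big(1-2\max_{1\le j\le j_0}p_TK^2\Phi_{T-j}\Big)-\frac{CL^{12}}{d^2}.\tag{2.25}$$

The function $Y_{z,x}$ differs from $\tanh^2(\theta\tilde h_x)$ by $O(\theta)$, and all entries of $\ell(\tanh^2(\theta\tilde h_x))$ are $O(\theta)$. By Lemma 2.5(b) and (2.22),
$$\varepsilon\,p_sK\Phi_s\le\mathbb EY_s+CT/d\le\Delta+CT/d\qquad(s<T).\tag{2.26}$$

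To compare (2.25) with (2.26), let $\operatorname{bin}_t$ be the probability mass function of the binomial law with parameters $t$ and $\varepsilon$. Fix $j\le j_0$ and let $\phi_k=(K^k\Phi_{T-j})(v)\in[0,1]$. Then
$$p_TK^2\Phi_{T-j}=\sum_k\operatorname{bin}_T(k-2)\,\phi_k,\qquad p_{T-j}K\Phi_{T-j}=\sum_k\operatorname{bin}_{T-j}(k-1)\,\phi_k.$$
By Hoeffding's inequality, the indices with $|k-2-\varepsilon T|>L^2$ contribute at most $2/d$ to the first sum. For the other indices, use
$$\frac{\operatorname{bin}_{t+1}(i)}{\operatorname{bin}_t(i)}=\frac{(1-\varepsilon)(t+1)}{t+1-i},\qquad\frac{\operatorname{bin}_t(i-1)}{\operatorname{bin}_t(i)}=\frac{(1-\varepsilon)i}{\varepsilon(t+1-i)}.$$
They express $\operatorname{bin}_T(k-2)/\operatorname{bin}_{T-j}(k-1)$ as a product of $j+1=O(L)$ factors, each equal to $1+O(1/L)$. This ratio is therefore bounded, and (2.26) gives $p_TK^2\Phi_{T-j}\le C(\Delta+T/d)$.

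Combining this with (2.23) and (2.25), there is $C_1=C_1(\varepsilon)\ge1$ such that, with $\chi=C_1L^6/d$,
$$N_{T+1}-N_T\le\varepsilon\Big(\theta d-1-\frac1d\Big)+\chi\Delta+\frac{CL^{12}}{d^2}.\tag{2.27}$$

*Step 4: contraction.* Let $\tilde N=N_T+\chi\sum_{s<T}N_s$. Then $1/d\le\tilde N\le2$, because $N_0=1$ and $N_s\le(1+2/d)^s$. Also
$$Q\tilde N-\tilde N=N_{T+1}-N_T+\chi(N_T-1).$$
When (2.22) and (2.27) are inserted here, the terms containing $\Delta$ cancel. By (2.1) and the hypothesis, $\theta d-1-1/d\le-L^{13}d^{-2}+O(d^{-2})$. Hence, for every $(\sigma,v)$,
$$Q\tilde N-\tilde N\le\frac{-\varepsilon L^{13}+CL^{12}}{d^2}\le-\frac1{d^2}\le-\frac{\tilde N}{2d^2}.$$
Since $Q$ is positive, $N_t\le d\,Q^t\tilde N\le2d\,e^{-t/(2d^2)}$. The theorem follows from (2.5). ∎

## 3 Discussion

The source of the slowdown is visible in (2.16). Under the high-temperature Gibbs measure on the tree, two neighbors of a vertex have covariance $\tanh^2\theta\approx\theta^2$. For the ε-SCA the corresponding leading term is $(1-\kappa)\theta^2$. The cavity field therefore fluctuates slightly less and stays closer to the steepest part of $\tanh$. A small magnetization is amplified more strongly as a result, and order appears at a higher temperature.

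The effect is not monotone in $\varepsilon$. The constant $\kappa$ is largest at $\varepsilon=2/3$ and vanishes at both ends of the interval. This is consistent with the fact that both ends are Gibbs samplers. The limit $\varepsilon\to0$, after rescaling time, is Glauber dynamics, and $\varepsilon=1$ is the alternating scan on the bipartite double cover of $G$. Setting $\kappa=0$ in (2.10) recovers the exact Gibbs threshold $\omega=1$ up to $O(d^{-3})$, which provides a check on the expansion.

The example also applies to the max-cut Hamiltonian considered in [1]. By [10, 11], the bipartite double cover of a random $d$-regular graph satisfies the hypotheses of Theorem 2.1 with probability tending to one. Reversing the spins on one side changes the couplings from $+1$ to $-1$ and preserves the mixing times of both dynamics.

Our results concern fixed temperature and make no claim about the success rate of simulated annealing. They are asymptotic in $d$ for fixed $\varepsilon$, and we have not estimated $d_0(\varepsilon)$. Theorem 2.3 relies on the couplings being nonnegative.

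## 4 Conclusion

For fixed $\varepsilon\in(0,1)$ and large $d$, the logarithmic mixing bound of [1] extends on $\mathcal F_d$ from $\omega<1-1/d$ to $\omega\le1-(\log d)^{13}/d^2$. It does not extend to the whole uniqueness region. In a window of width $(\kappa+o(1))/d^2$ below $\omega=1$, the ε-SCA for the standard ferromagnet on a random $d$-regular graph needs exponential time, while Glauber dynamics with the same update rule needs $O(|V|\log|V|)$ updates.

Two questions remain open. The first is whether $1-\omega_*(\varepsilon,d)\sim\kappa/d^2$, that is, whether graphs of large girth are the worst case. The second is whether the separation already occurs for every $d\ge3$.
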